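# Doubly exponential bounds in perturbed convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear perturbation moves the minimizer of a smooth convex function by the Newton correction, up to a small remainder. By Alexandrov's theorem, the same is true at almost every tilt of an arbitrary strongly convex function, provided that the perturbation is small enough. This paper shows that "small enough" means doubly exponentially small in the dimension. We construct a function on $\mathbb R^p$ with Hessian between $I$ and $2I$ for which neither the solution nor the value can be expanded, with a fixed relative accuracy, on any ball of perturbations of radius between $\exp(-e^{cp/\log p})$ and $1$. For an accuracy $\omega\le(\log p)^{-C}$, the critical radius is $\exp(-\omega^{-\Theta(p)})$. As a consequence, the doubly exponential bound of Hytönen and Naor for affine approximation of Lipschitz maps is nearly optimal, even for gradient maps of Euclidean space.

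*AMS Subject Classification:* Primary 90C31. Secondary 26B25, 46T20.

## 1 Introduction

Let $f$ be a strongly convex function on $\mathbb R^p$. For a vector $A$, write
$$
\upsilon(A)=\operatorname*{argmin}_{\upsilon}\{f(\upsilon)+\langle A,\upsilon\rangle\},\qquad
\mathcal V(A)=\min_{\upsilon}\{f(\upsilon)+\langle A,\upsilon\rangle\}.
$$
Spokoiny (2025) gives sharp non-asymptotic bounds for the expansion
$$
\upsilon(A_0+A)\approx\upsilon(A_0)-\mathbb F^{-1}A,\qquad \mathbb F=\nabla^2f(\upsilon(A_0)),\tag{1.1}
$$
and for the corresponding quadratic expansion of $\mathcal V$. If the third derivative of $f$ is bounded by $\tau_3$, the relative error is at most $\omega$ on a ball of radius of order $\omega/\tau_3$, in any dimension.

Asymptotic sensitivity analysis does without such a bound; see Bonnans and Shapiro (2000) and Drusvyatskiy et al. (2016). In particular, the theorem of Alexandrov (1939) gives an expansion of the form (1.1) for every strongly convex $f$ and almost every $A_0$, but it does not specify a radius.

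The question of this paper lies between the two theories. *How large a ball of perturbations can be guaranteed without a smoothness constant, if the center of the ball and the matrix in (1.1) may be chosen freely?*

**Motivation 1: Bias and robustness.** The perturbation caused by a penalty or by contaminated data has a direction that the analyst does not control. One then needs (1.1) on a whole ball. One may hope that a well-conditioned problem provides such a ball at some moderate scale, at least after a suitable tilt.

**Motivation 2: Random perturbations.** In the stochastically linear models of Spokoiny (2024), the vector $A$ is the random score and (1.1) is the Fisher expansion. It is usually deduced from a bound that is uniform over a ball. It is natural to ask how much this step can lose.

**Motivation 3: Affine approximation of Lipschitz maps.** Bates et al. (1999) proved that a Lipschitz map from the unit ball of a $p$-dimensional space into a uniformly convex space is $\omega$-close to an affine map on some ball of radius at least $r>0$, where $r$ does not depend on the map. Explicit estimates were obtained by Li and Naor (2013) and Hytönen et al. (2016). The best one, due to Hytönen and Naor (2019), is $\log(1/r)\le\omega^{-Cp}$.

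In the other direction, the Euclidean examples known to us are sums of one-dimensional sawtooth functions; see Li and Naor (2013). They give at most $\log(1/r)\gtrsim p/\omega^2$. These papers leave the gap between polynomial and exponential growth open, and we know of no later work that closes it. Since $A\mapsto\upsilon(A)$ is Lipschitz, our question is the special case of gradient maps.

**Contribution of the paper.** Let $\mathtt r_p(\omega)$ be the radius that can be guaranteed for all $1$-strongly convex functions; see Section 2. We prove that, for $p\ge p_0$ and $\omega\le\omega_0$,
$$
\frac{c\,p\log(1/\omega)}{1+\omega^{c}\log p}\;\le\;\log\log\frac1{\mathtt r_p(\omega)}\;\le\;(p+2)\log\frac8\omega .\tag{1.2}
$$
The left inequality is the main result; see Theorem 4.1. It is attained by a $C^3$ function with condition number at most $2$, and it applies to every center $A_0$ and every choice of the matrix. The right inequality is a Euclidean case of the Hytönen–Naor theorem.

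The two sides of (1.2) agree up to a constant factor when $\omega\le(\log p)^{-C}$. For fixed $\omega$, they differ by a factor $\log p$. In both regimes the radius is doubly exponentially small, and Corollary 4.6 gives the same conclusion for the problem of Motivation 3. By contrast, for a Gaussian perturbation the expansion fails in mean square on only $O(\omega^{-2})$ dyadic scales, whatever the dimension; see Theorem 3.1.

The difficulty is the following. To spoil (1.1) at one scale, one has to put a bump into every ball of that scale. Bumps of different scales are therefore nested, and along a nested sequence their Hessians can add up. Averaging does not help, because the Hessian has to stay bounded at every point. We design bumps that, *at every point of their support*, repair more of the accumulated Hessian than they damage, up to an exponentially small error.

Several ingredients are borrowed:

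- the logarithmic barrier and its ellipsoids, from Nesterov and Nemirovskii (1994);
- barriers that move at each step, from Batson et al. (2012);
- coverings in a slowly varying metric, from Hörmander (1983);
- a third-order condition in a metric different from the Hessian, from Spokoiny (2025).

Iterated bumps on porous sets appear in the infinite-dimensional counterexamples of Lindenstrauss et al. (2012).

**Organization of the paper.** Section 2 defines the expansion radius and the metric used in the construction. Section 3 presents the positive results. Section 4 proves the main theorem. Two auxiliary lemmas are in Appendix A.

## 2 Expansion radius and self-concordance

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|v\|_B^2=v^\top Bv$. The notation $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. Scalar functions act on symmetric matrices through their eigenvalues. The letters $c,C$ denote positive absolute constants.

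Let $\mathcal F_p$ be the class of proper lower semicontinuous functions $f\colon\mathbb R^p\to\mathbb R\cup\{+\infty\}$ such that $f-\|\cdot\|^2/2$ is convex. Constraints and non-smooth penalties are allowed. For $f\in\mathcal F_p$, one has $\nabla\mathcal V=\upsilon$, the map $\upsilon$ is Lipschitz, and $0\preceq-\nabla\upsilon\preceq I$ almost everywhere.

Consider two conditions on a ball with center $A_0$ and radius $r$.

**$(\mathcal L_\omega)$** *There are a vector $\bar\upsilon$ and a matrix $J$ such that*
$$\|\upsilon(A_0+A)-\bar\upsilon+JA\|\le\omega r,\qquad\|A\|\le r .$$

**$(\mathcal V_\omega)$** *There is a polynomial $\Pi$ of degree at most two such that*
$$|\mathcal V(A_0+A)-\Pi(A)|\le\omega r^2,\qquad\|A\|\le r .$$

The *expansion radius* $\mathtt r_p(\omega)$ is the supremum of all $r$ such that every $f\in\mathcal F_p$ satisfies $(\mathcal L_\omega)$ on some ball of radius at least $r$ inside the unit ball. All results below remain true with $(\mathcal V_\omega)$ in place of $(\mathcal L_\omega)$.

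Both conditions can be refuted by a third difference
$$\Delta_d^3u(y)=u(y+3d)-3u(y+2d)+3u(y+d)-u(y).$$

**Lemma 2.1.** *Under $(\mathcal L_\omega)$ or $(\mathcal V_\omega)$, one has $|\Delta^3_d\mathcal V(y)|\le8\omega r^2$ whenever $y$ and $y+3d$ lie in the ball.*

*Proof.* On the segment $[y,y+3d]$, the function $\mathcal V$ is within $\omega r^2$ of a quadratic polynomial. Under $(\mathcal L_\omega)$, this follows by integrating from the midpoint of the segment. The operator $\Delta_d^3$ annihilates quadratic polynomials. ∎

We next introduce a metric that measures the distance from the spectrum of a Hessian to two *walls* $\pm w$. For $w\in[1,2]$ and a symmetric matrix $M$ with $\|M\|<w$, put
$$
P_w(M)=\bigl\{(w-M)^{-1}+(w+M)^{-1}\bigr\}^{-1}=\frac{w^2-M^2}{2w}.
$$
This matrix increases with $w$ and satisfies $P_w(M)\preceq I$ and $P_w(M)\preceq w\pm M$. Hence $\pm(M'-M)\preceq\nu P_w(M)$ with $\nu\le1/2$ implies
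$$
\begin{gathered}
(1-\nu)(w\pm M)\preceq w\pm M'\preceq(1+\nu)(w\pm M),\\
(1-\nu)P_w(M)\preceq P_w(M')\preceq(1+\nu)P_w(M).
\end{gathered}\tag{2.1}
$$

**Lemma 2.2.** *Let $u\in C^3(\mathbb R^n)$ satisfy $\|\nabla^2u\|<w$, and put $P(x)=P_w(\nabla^2u(x))$. Assume that*
$$
|\langle\nabla^3u(x),v^{\otimes3}\rangle|\le\ell^{-1}\|v\|_{P(x)}^3\qquad\text{for all }x,v.\tag{2.2}
$$
*If $0<\nu\le1/2$ and $\|y-x\|_{P(x)}\le\nu\ell/3$, then $\pm\{\nabla^2u(y)-\nabla^2u(x)\}\preceq\nu P(x)$.*

*Proof.* By Banach (1938), a symmetric trilinear form on a Euclidean space attains its norm on the diagonal. Let $x_s=x+s(y-x)$. As long as the conclusion holds at $x_s$, (2.1) gives $P(x_s)\preceq\frac32P(x)$, and so
$$
\Bigl|\frac{d}{ds}\,v^\top\nabla^2u(x_s)v\Bigr|\le(3/2)^{3/2}\,\frac\nu3\,\|v\|_{P(x)}^2\le0.7\,\nu\|v\|^2_{P(x)} .
$$
By continuity, the conclusion persists up to $s=1$. ∎

## 3 Expansions that are always available

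The results of this section are Gaussian versions of the estimates of Dorronsoro (1985) and Hytönen and Naor (2019), and no novelty is claimed for them. Short proofs are included so that (1.2) is self-contained.

### 3.1 A random perturbation

**Theorem 3.1.** *Let*

- *$f\in\mathcal F_p$ and $\rho>0$;*
- *$\gamma,\gamma'$ be independent standard Gaussian vectors in $\mathbb R^p$;*
- *$A_0=\rho\sqrt{1-t}\,\gamma'$ and $A=\rho\sqrt t\,\gamma$ for $t\in(0,1)$;*
- *$\bar\upsilon_t=\mathbb E\{\upsilon(A_0+A)\mid A_0\}$ and $J_t=-\mathbb E\{\nabla\upsilon(A_0+A)\mid A_0\}$.*

*Then, for every matrix $Q$, the remainder $\mathcal R_t=\upsilon(A_0+A)-\bar\upsilon_t+J_tA$ satisfies*
$$
\int_0^1\frac{\mathbb E\|Q\mathcal R_t\|^2}{\rho^2t}\,\frac{dt}t\le\|Q\|_{\rm F}^2 .
$$
*In particular, $\mathbb E\|Q\mathcal R_t\|^2\le\omega^2\,\mathbb E\|QA\|^2$ for all $t$ outside a set of $dt/t$-measure at most $\omega^{-2}$.*

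*Proof.* Put $Z=\sqrt{1-t}\,\gamma'+\sqrt t\,\gamma$. Let $e_j$ be the squared $L^2$-norm of the Hermite component of order $j$ of $Q\upsilon(\rho Z)$. The part of this component that has Hermite degree $i$ in $\gamma$ has squared norm $\binom jit^i(1-t)^{j-i}e_j$.

Gaussian integration by parts shows that $\mathcal R_t$ is obtained by removing the degrees $i=0,1$. Thus
$$
\mathbb E\|Q\mathcal R_t\|^2=\sum_{j\ge1}e_j\{1-(1-t)^j-jt(1-t)^{j-1}\}.
$$
The expression in braces, divided by $t^2$, is the derivative of $-\{1-(1-t)^j\}/t$. Its integral over $(0,1)$ equals $j-1$. Finally,
$$\sum_jje_j=\rho^2\,\mathbb E\|Q\nabla\upsilon(\rho Z)\|_{\rm F}^2\le\rho^2\|Q\|_{\rm F}^2. \qquad∎$$

### 3.2 A uniform expansion

**Theorem 3.2.** *Let $f\in\mathcal F_p$, $0<\omega\le1$, and $T=(8/\omega)^{p+2}$. Then $(\mathcal L_\omega)$ and $(\mathcal V_\omega)$ hold on some ball of radius at least $e^{-T}$ inside the unit ball.*

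*Proof.* Apply Theorem 3.1 with $Q=I$ and $\rho=1/(4\sqrt p)$. There is $t\in(e^{-T},1)$ with $\mathbb E\|\mathcal R_t\|^2\le r^2/T$, where $r=\sqrt t/4\ge e^{-T}$. By Markov's inequality, some value of $A_0$ satisfies both
$$\|A_0\|\le3/4,\qquad \mathbb E(\|\mathcal R_t\|^2\mid A_0)\le2r^2/T.$$

Fix this value. The remainder is $1$-Lipschitz in $A$, because $J_t$ and $-\nabla\upsilon$ both lie between $0$ and $I$. Suppose that its norm exceeds $\omega r$ at a point with $\|A\|\le r$. Then it exceeds $\omega r/2$ for all $\gamma$ in a ball of radius $\omega\sqrt p/2$ contained in $\{\|\gamma\|\le\frac32\sqrt p\}$.

That ball contains a cube of side $\omega$, so its Gaussian measure is at least $\omega^p(2\pi)^{-p/2}e^{-9p/8}\ge(\omega/8)^p$. This gives $(\omega/2)^2(\omega/8)^p\le2/T$, a contradiction. Hence $(\mathcal L_\omega)$ holds, and $(\mathcal V_\omega)$ follows by integration along rays from $A_0$. ∎

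## 4 A well-conditioned problem without expansions

**Theorem 4.1.** *There are absolute constants $c,\omega_0,p_0>0$ with the following property. Let*

- *$p\ge p_0$;*
- *$0<\omega\le\omega_0$.*

*Then there are $f\in C^3(\mathbb R^p)$ with $I\preceq\nabla^2f\preceq2I$ and a number $N$ with*
$$
\log N\ge\frac{c\,p\log(1/\omega)}{1+\omega^c\log p}\tag{4.1}
$$
*such that both $(\mathcal L_\omega)$ and $(\mathcal V_\omega)$ fail on every ball in $\mathbb R^p$ of radius $r\in[e^{-N},1]$.*

The proof occupies Sections 4.1–4.4. We first work in $\mathbb R^n$ with $n\ge3\cdot10^9$. The construction depends on an integer $R\ge R_0$, where $R_0$ is a sufficiently large absolute constant. No attempt is made to optimize constants. Set
$$
\begin{gathered}
\alpha=10^{-3},\qquad\delta=10^{-6},\qquad k=\lfloor10^{-9}n\rfloor,\qquad N=R^k,\qquad\eta=\frac1{\log(2N)},\\
a=R^{-2},\qquad\nu=\eta^3/n,\qquad\varepsilon=2kR^{-2k-2},\qquad K=R^{25}.
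\end{gathered}
$$
Then
$$
k\ge3,\qquad\frac1{nR}\le\eta\le\frac1{\log R},\qquad a\le\frac{\eta n}R,\qquad2N\varepsilon\le1.\tag{4.2}
$$
In particular, $a$, $\eta$, and $a/(\eta n)$ are as small as we wish if $R_0$ is large.

Lemma A.1 provides a profile $G$ supported on $[0,R^2]$. A *bump* with center $x_0$, shape $B\succ0$, and scale $\ell$ is the function
$$
x\mapsto a\ell^2\,G\bigl(\|x-x_0\|_B^2/\ell^2\bigr).\tag{4.3}
$$
By the same lemma, its Hessian at any point has the form
$$
H=a(-gB+hvv^\top),\qquad v=B^{1/2}e,\quad\|e\|=1,\tag{4.4}
$$
where the numbers $g,h\in[0,1]$ satisfy
$$
h^2\le6g,\qquad h\le2(k+1)g+\varepsilon.\tag{4.5}
$$
Thus a bump lowers the Hessian in all directions and raises it in only one. Up to the error $\varepsilon$, the increase is at most $2(k+1)$ times the decrease, and $k$ is a small fraction of $n$.

### 4.1 The potential and the shape of a bump

Fix $w\in[1,2]$. Define
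$$
\psi(s)=(|s|-\tfrac14)_+^2,\qquad\beta(s)=-\log(1-s^2/w^2),\qquad
\Phi_w(M)=\operatorname{tr}\psi(M)+\eta\operatorname{tr}\beta(M).
$$
Note that $\beta'(s)=s/\{wP_w(s)\}$ and that $\Phi_w$ decreases with $w$.

We use three standard facts about symmetric matrices. The trace of a convex function is convex. The gradient of $\operatorname{tr}\psi(M)$ is $\psi'(M)$. A Lipschitz scalar function has the same Lipschitz constant as a matrix function in the Frobenius norm.

Call a symmetric matrix $M$ *regular* if
$$\|M\|\le w-1/N,\qquad\Phi_w(M)\le\alpha n .$$
For a regular matrix, each eigenvalue contributes at most $5$ to $\Phi_w$, because $\beta\le\log(2N)$ on its spectrum. Also, at most $16\alpha n$ eigenvalues have modulus $1/2$ or more.

Let $M$ be regular, with eigenvalues $s_1\ge\dots\ge s_n$. Put
$$z_i=(s_i-\tfrac14)_+,\qquad z_*=\max\{\eta,\ z_{\lceil n/10\rceil}\}.$$
Then $\eta\le z_*<1/4$. Define the shape $B(M)=b(M)$ by
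$$
\frac1{b(s)}=\frac1{P_w(s)}+\frac{(s-\frac14)_+}{z_*}+\frac{(-s-\delta)_+}{\eta^2(w+s)} .\tag{4.6}
$$
The first term keeps the Hessian between the walls. The second limits the cost of the rank-one part of (4.4). The third protects the negative eigenvalues, which the bump moves in the wrong direction.

**Lemma 4.2.** *A regular matrix $M$ satisfies*
$$\tfrac14\eta^2P_w(M)\preceq B(M)\preceq P_w(M).$$
*If $M'$ is also regular and $\pm(M'-M)\preceq\nu P_w(M)$, then $\frac12B(M)\preceq B(M')\preceq2B(M)$.*

*Proof.* The first claim follows from (4.6), $z_*\ge\eta$, and $P_w(s)\le\min\{1,w+s\}$. For the second, write
$$
\frac1{b(s)}=\frac1{w-s}+\frac{1+\eta^{-2}(w-\delta)}{w+s}+\chi(s),\qquad
\chi(s)=\frac{(s-\frac14)_+}{z_*}-\eta^{-2}\min\Bigl\{1,\frac{w-\delta}{w+s}\Bigr\}.
$$
When $M$ is replaced by $M'$, the first two terms change by at most $C\eta^{-2}\nu P_w(M)^{-1}$, by (2.1).

The function $\chi$ is $3\eta^{-2}$-Lipschitz in each of $s$ and $z_*$. Moreover, $\|M'-M\|_{\rm F}\le\nu\sqrt n$, and $z_*$ changes by at most $\nu$ by Weyl's inequality. Since $I\preceq P_w(M)^{-1}\preceq B(M)^{-1}$, we obtain
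$$
\pm\{B(M')^{-1}-B(M)^{-1}\}\preceq C\eta^{-2}\nu\sqrt n\,B(M)^{-1}\preceq\tfrac12B(M)^{-1}.\qquad∎
$$

With $b_i=b(s_i)$, define the *gain*
$$
\mathcal D(M)=\sum_{i=1}^nb_i\Bigl\{\eta\beta'(s_i)+\tfrac12z_i\,\mathbf 1(z_i\ge0.01)\Bigr\}.
$$
Call a regular matrix $M$ *admissible* if

- $B(M)$ has at least $n/10$ eigenvalues that are at least $1/4$;
- either $\Phi_w(M)\le\alpha n/2$ or $\mathcal D(M)\ge\delta\eta n/20$.

**Lemma 4.3.** *If $M$ is regular, then $\mathcal D(M)\ge-\delta\eta n$, and at least one of $M$ and $-M$ is admissible.*

*Proof.* The terms of $\mathcal D$ with $s_i\ge0$ are nonnegative. We need three further estimates.

(i) *A term with $s_i<0$ is at least $-\eta\delta/w$.* For $s_i\ge-\delta$, this follows from $b_i\le P_w(s_i)$. For $s_i<-\delta$, use $1/(w+s_i)\ge1/\{2P_w(s_i)\}$ and $\eta^{-2}\ge2/\delta$ to get $b_i\le P_w(s_i)\,\delta/|s_i|$. This also proves the first claim of the lemma.

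(ii) *If $i\ge\lceil n/10\rceil$ and $s_i\ge-\delta$, then $b_i\ge1/4$ and $b_i\ge P_w(s_i)/2$.* Indeed, $|s_i|\le1/2$, so $3/8\le P_w(s_i)\le1$. Also $z_i\le z_*$, so $1/b_i\le1/P_w(s_i)+1$.

(iii) *A term with $z_i\ge0.01$ is at least $\eta/8$.* Indeed, $\beta'(s_i)\ge1/\{8P_w(s_i)\}$ and $1/b_i\le1/P_w(s_i)+z_i/\eta$.

Suppose first that one of $\pm M$, say $M$, has at least $4n/5$ eigenvalues in $[\delta,w)$. Estimate (ii) applies to at least $0.7n$ of them, and each of these contributes at least $\eta\delta/(2w)$ to the gain. By (i),
$$\mathcal D(M)\ge(0.35-0.2)\,\eta\delta n/w\ge\delta\eta n/20.$$
Hence $M$ is admissible.

Otherwise, each of $\pm M$ has more than $n/5$ eigenvalues above $-\delta$. By (ii), both satisfy the first condition of admissibility. We may therefore assume $\Phi_w(M)>\alpha n/2$.

An eigenvalue of modulus at most $0.26$ contributes at most $10^{-4}+\eta\le\alpha/4$ to $\Phi_w$. Hence at least $\alpha n/20$ eigenvalues have larger modulus. After changing the sign of $M$ if necessary, at least $\alpha n/40$ of them are positive. By (i) and (iii),
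$$\mathcal D(M)\ge(\alpha/320-\delta)\,\eta n\ge\delta\eta n. \qquad∎$$

### 4.2 The effect of one bump

The next lemma is the central estimate. It holds at every point of a bump. It also allows the Hessian $M'$ at that point to differ slightly from the matrix $M$ that determined the shape.

**Lemma 4.4.** *Let*

- *$M$ be admissible and $B=B(M)$;*
- *$M'$ satisfy $\pm(M'-M)\preceq\nu P_w(M)$;*
- *$H$ be given by (4.4) and (4.5).*

*Then $\|M'+H\|<w$ and*
$$
\Phi_w(M'+H)\le\max\bigl\{\Phi_w(M'),\ \tfrac34\alpha n\bigr\}+2\varepsilon .
$$

*Proof.* **The barrier.** Put $Y_\pm=(w\pm M')^{-1/2}H(w\pm M')^{-1/2}$. By (2.1), $w\pm M'\succeq B/2$. Hence $\|Y_\pm\|\le2a\le1/2$, which gives $\|M'+H\|<w$. By (4.5),
$$\|Y_\pm\|_{\rm F}^2\le4a^2(g\sqrt n+h)^2\le16a^2ng .$$

Apply the inequality $-\log(1+y)\le-y+y^2$, valid for $|y|\le1/2$, to the eigenvalues of $\pm Y_\pm$. In the linear terms, replace $(w\pm M')^{-1}$ by $(w\pm M)^{-1}$. By (2.1), this costs at most $2\nu a(ng+h)$. Since $b_i|\beta'(s_i)|\le1$, we get
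$$
\operatorname{tr}\beta(M'+H)-\operatorname{tr}\beta(M')
\le-ag\sum_ib_i\beta'(s_i)+ah+32a^2ng+2\nu a(ng+h).\tag{4.7}
$$

**The quadratic part.** The function $\Psi=\operatorname{tr}\psi$ has a $2$-Lipschitz gradient in the Frobenius norm. Therefore
$$
\Psi(M'+H)-\Psi(M')\le\Psi(M+H)-\Psi(M)+2\nu\sqrt n\,a(g\sqrt n+h).\tag{4.8}
$$
We add the two parts of $H$ in turn. The matrix $M_1=M-agB$ commutes with $M$ and has eigenvalues $s_i-d_i$, where $d_i=agb_i\le a$.

- If $s_i>1/4$, then $\psi(s_i)-\psi(s_i-d_i)\ge z_i\min\{d_i,z_i\}$.
- If $-1/8\le s_i\le1/4$, then both values of $\psi$ vanish.
- If $s_i<-1/8$, then $b_i\le17\eta^2$ by (4.6), and $\psi$ increases by at most $4d_i\le68\eta^2ag$.

For the rank-one part, use $\|v\|\le1$ and $v^\top\psi'(M_1)v\le2\max_ib_iz_i\le2z_*$. With $S=\sum_iz_i\min\{d_i,z_i\}$, this gives
$$
\Psi(M+H)-\Psi(M)\le-S+68\eta^2nag+2ahz_*+6a^2g .\tag{4.9}
$$

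One half of $S$ absorbs most of the term $2ahz_*$:
$$
2ahz_*-\tfrac12S\le2a\eta h+2a^2g+\varepsilon.\tag{4.10}
$$
This is clear if $z_*=\eta$ or $z_*\le ag$. In the remaining case, at least $n/10-16\alpha n\ge0.08n$ indices satisfy $z_*\le z_i\le1/4$. For these indices, $d_i\le z_i$ and
$$1/b_i\le3+z_i/z_*\le4z_i/z_*.$$
Hence $S/2\ge0.01\,nagz_*$. Now (4.10) follows from (4.5), because $4(k+1)\le0.01n$.

The other half of $S$ is at least $\frac12ag\sum_ib_iz_i\mathbf 1(z_i\ge0.01)$, since $d_i\le a\le0.01$.

**The total.** Multiply (4.7) by $\eta$ and combine it with (4.8)–(4.10). With $\nu=\eta^3/n$, the result is
$$
\Phi_w(M'+H)-\Phi_w(M')\le-ag\,\mathcal D(M)+5a\eta h+Cag\{a+\eta n(a+\eta)\}+\varepsilon .
$$
By (4.5) and the choice of $k$, we have $5a\eta h\le ag\,\delta\eta n/50+\varepsilon$. By (4.2), we have $C\{a+\eta n(a+\eta)\}\le\delta\eta n/50$. Thus
$$
\Phi_w(M'+H)-\Phi_w(M')\le-ag\{\mathcal D(M)-\delta\eta n/25\}+2\varepsilon.\tag{4.11}
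$$

If $\mathcal D(M)\ge\delta\eta n/20$, the proof is complete. Otherwise $\Phi_w(M)\le\alpha n/2$. Weyl's inequality and (2.1) then give
$$\Phi_w(M')\le\Phi_w(M)+8\nu n\le\alpha n/2+1.$$
By Lemma 4.3, the right side of (4.11) is at most $2\delta\eta n+2\varepsilon$. Hence $\Phi_w(M'+H)\le\frac34\alpha n+2\varepsilon$. ∎

**Remark 4.1.** The Hessian of a bump has mean zero, so a bump added to a constant Hessian cannot decrease a convex potential on average. This is consistent with (4.11). Almost all the volume of the bump lies near the boundary of its support, where $g$ is exponentially small and the term $2\varepsilon$ dominates.

### 4.3 Iteration over exponentially many scales

Call $\varphi\in C^3$ a *layer of scale $\ell$* if
$$
|\varphi|\le a\ell^2,\qquad|\langle\nabla^3\varphi,v^{\otimes3}\rangle|\le42\,a\|v\|^3/\ell\quad\text{for all }v.
$$
The layer is *visible from $x$* if there are $y,d$ with
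$$
\|y-x\|\le2K\ell,\qquad\|d\|\le6\ell,\qquad|\Delta_d^3\varphi(y)|\ge0.015\,a\ell^2 .
$$

**Theorem 4.5.** *Let $0<\theta\le(nR)^{-30}$. For $t=1,\dots,N$, there are layers $\varphi_{t,+}$ and $\varphi_{t,-}$ on $\mathbb R^n$, of scales $\theta^t$ and $\theta^t/R$ respectively, such that*

- *the sum $u$ of all $2N$ layers satisfies $\|\nabla^2u\|\le2$ everywhere;*
- *for every $t$ and every $x$, at least one of $\varphi_{t,\pm}$ is visible from $x$.*

*Proof.* Let the walls move outwards: $w_t=1+t/N$. Let $u_t$ be the sum of the layers with index at most $t$, so that $u_0=0$. We prove by induction that, at every point,
$$
\begin{aligned}
&\|\nabla^2u_t\|\le w_t-1/N,\\
&\Phi_{w_t}(\nabla^2u_t)\le\tfrac34\alpha n+2t\varepsilon,\\
&u_t\text{ satisfies (2.2) with }w=w_t\text{ and }\ell=\theta^t.
\end{aligned}\tag{4.12}
$$
This is trivial for $t=0$. Assume it for $t-1$, and write
$$w=w_{t-1},\qquad M(x)=\nabla^2u_{t-1}(x),\qquad P(x)=P_w(M(x)).$$
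By (4.2), every $M(x)$ is regular.

For a sign $\sigma$, let $\Omega_\sigma$ be the set of points where $\sigma M(x)$ is admissible. By Lemma 4.3, $\Omega_+\cup\Omega_-=\mathbb R^n$. Put $B_\sigma(x)=B(\sigma M(x))$, $\ell_+=\theta^t$, and $\ell_-=\theta^t/R$.

**Placing the bumps.** Suppose that $\|y-x\|_{B_\sigma(x)}\le2K\ell_\sigma$. By (4.2), $\theta\le\eta\nu/(12K)$. Lemma 4.2 therefore gives
$$\|y-x\|_{P(x)}\le4K\theta^t/\eta\le\nu\theta^{t-1}/3.$$
Lemmas 2.2 and 4.2 now yield
$$
\pm\{M(y)-M(x)\}\preceq\nu P(x),\qquad\tfrac12B_\sigma(x)\preceq B_\sigma(y)\preceq2B_\sigma(x).\tag{4.13}
$$
Moreover, $\frac{\eta^2}{8N}I\preceq B_\sigma\preceq I$.

Hence Lemma A.2 applies to $B_\sigma$, $\Omega_\sigma$, and $\ell_\sigma$. It provides points $x_j\in\Omega_\sigma$ and centers $c_j$. Define
$$
\varphi_{t,\sigma}(x)=\frac\sigma2\sum_ja\ell_\sigma^2\,G\bigl(\|x-c_j\|^2_{B_\sigma(x_j)}/\ell_\sigma^2\bigr).
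$$
The supports of the summands are disjoint and locally finite. By Lemma A.1, $\varphi_{t,\sigma}$ is a layer of scale $\ell_\sigma$. Every point $y$ in the support of the $j$th summand satisfies $\|y-x_j\|_{B_\sigma(x_j)}\le(R+K)\ell_\sigma$, and hence (4.13) with $x=x_j$.

**Visibility.** Let $x\in\Omega_\sigma$. Lemma A.2 gives $j$ and $y$ with
$$\|y-x\|\le2K\ell_\sigma,\qquad\|y-c_j\|_{B_\sigma(x_j)}\le\ell_\sigma/2.$$
Let $d$ be an eigenvector of $B_\sigma(x_j)$ with eigenvalue at least $1/4$, normalized by $\|d\|_{B_\sigma(x_j)}=3\ell_\sigma$. Then $\|d\|\le6\ell_\sigma$.

The points $y+d$, $y+2d$, $y+3d$ are at $B_\sigma(x_j)$-distance between $2.5\ell_\sigma$ and $9.5\ell_\sigma$ from $c_j$. Thus all four points lie in the support of the $j$th summand, and the other summands vanish there. By Lemma A.1,
$$|\Delta^3_d\varphi_{t,\sigma}(y)|\ge\tfrac12(0.039-7\cdot0.001)\,a\ell_\sigma^2\ge0.015\,a\ell_\sigma^2.$$

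**The induction step.** Lemma 4.4, applied to $\sigma M(x_j)$ and $\sigma M(x)$, shows that
$$
\Phi_w\bigl(M(x)+2\nabla^2\varphi_{t,\sigma}(x)\bigr)\le\tfrac34\alpha n+2t\varepsilon
$$
on the support of each summand. Outside these supports the inequality is trivial. The matrix $\nabla^2u_t(x)$ is the average of these two arguments of $\Phi_w$ over $\sigma=\pm$. Convexity and monotonicity in $w$ give the second line of (4.12).

On the support of the $j$th summand, $B_\sigma(x_j)\preceq P(x_j)\preceq2P(x)$. By (4.4), it follows that
$$\pm\{\nabla^2u_t(x)-M(x)\}\preceq2aP(x).$$
By (2.1), $\|\nabla^2u_t\|<w=w_t-1/N$, which is the first line of (4.12). Also by (2.1), the matrix $P_t(x)=P_{w_t}(\nabla^2u_t(x))$ satisfies $P_t(x)\succeq P(x)/2$. The induction hypothesis and Lemma A.1 now give
$$
|\langle\nabla^3u_t(x),v^{\otimes3}\rangle|\le\bigl(2^{3/2}\theta+8\cdot42\,aR\bigr)\,\theta^{-t}\|v\|^3_{P_t(x)}\le\theta^{-t}\|v\|^3_{P_t(x)} .
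$$
This completes the induction. The theorem follows because $w_N=2$. ∎

### 4.4 Proof of Theorem 4.1

Consecutive scales in Theorem 4.5 are polynomially far apart. We fill the gaps with rescaled copies of $u$. Put
$$
R=\lfloor\omega^{-1/62}\rfloor,\qquad L=\Bigl\lceil\frac{15\log(pR)}{\log R}\Bigr\rceil,\qquad L_1=\lceil L/R\rceil,\qquad n=\lfloor p/L_1\rfloor .
$$
If $\omega_0$ is small enough, then $R\ge R_0$ and $L_1\le2+R^{-1}\log p$. If $p_0$ is large enough, then $n\ge3\cdot10^9$. The number $N=R^k$ satisfies (4.1).

Let $u$ be the function from Theorem 4.5 with $\theta=R^{-2L}\le(nR)^{-30}$. Consider its $L$ copies
$$\lambda_j^2\,u(\cdot/\lambda_j),\qquad\lambda_j=R^{2(L-j)},\qquad j=0,\dots,L-1.$$
Choose $L_1$ disjoint blocks of $n$ coordinates in $\mathbb R^p$, and distribute the copies among them with at most $R$ copies in each block. Let $U$ be the sum of all copies, each regarded as a function of its block. Then $\|\nabla^2U\|\le2R$.

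Rescaling and adding dummy variables preserve layers and their visibility. Hence $U$ is a sum of layers with the pairwise distinct scales
$$R^{-2i},\ R^{-2i-1},\qquad i=0,\dots,LN-1.$$
For each $i$ and each $x\in\mathbb R^p$, one of the two corresponding layers is visible from $x$.

Let $\ell$ be the scale of that layer, and let $y,d$ witness its visibility. A layer of scale $\ell'<\ell$ contributes at most $8a\ell'^2$ to $|\Delta_d^3U(y)|$. A layer of scale $\ell'>\ell$ contributes at most $42a(6\ell)^3/\ell'$. These contributions add up to at most $Ca\ell^2/R$. Consequently, every ball of radius $R^{26-2i}$ contains points $y$ and $y+3d$ with
$$
|\Delta_d^3U(y)|\ge a\ell^2/100\ge R^{-4i-4}/100 .\tag{4.14}
$$

Define
$$W(A)=\tfrac38\|A\|^2+\frac{U(A)}{8R}.$$
Then $\frac12I\preceq\nabla^2W\preceq I$. Its convex conjugate $f=W^*$ belongs to $C^3$ and satisfies $I\preceq\nabla^2f\preceq2I$. The value function of $f$ is $\mathcal V(A)=-W(-A)$.

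Given $r\in[e^{-N},1]$, choose $i$ with $R^{26-2i}\le r<R^{28-2i}$. Then $0\le i<14+N/2\le LN-1$. By (4.14), every ball of radius $r$ contains points $y$ and $y+3d$ with
$$
|\Delta_d^3\mathcal V(y)|\ge\frac{R^{-61}r^2}{800}>8R^{-62}r^2\ge8\omega r^2 .
$$
By Lemma 2.1, both expansions fail on this ball. ∎

**Remark 4.2 (Sharpness).** Theorems 3.2 and 4.1 prove (1.2). For $p\ge p_0$ and $\omega\le\min\{\omega_0,(\log p)^{-1/c}\}$, they give
$$\log\log\frac1{\mathtt r_p(\omega)}\asymp p\log\frac1\omega .$$
For fixed $\omega$, they place this quantity between constant multiples of $p/\log p$ and $p$. We do not know the correct order in that case. The factor $\log p$ enters only through the splitting into $L_1$ blocks.

### 4.5 Two consequences

Following Bates et al. (1999), let $r^{X\to Y}(\omega)$ be the supremum of all $r$ with the following property. For every $1$-Lipschitz map from the unit ball of $X$ to $Y$, there is a ball of radius $r'\ge r$ inside the unit ball on which the map is within $\omega r'$ of an affine map. Hytönen and Naor (2019) proved that
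$$r^{\ell_2^p\to\ell_2}(\omega)\ge\exp(-\omega^{-Cp}),\qquad0<\omega\le1/2.$$

**Corollary 4.6.** *For $p\ge p_0$ and $0<\omega\le\omega_0$,*
$$
r^{\ell_2^p\to\ell_2}(\omega)\le\exp\bigl(-\omega^{-cp/(1+\omega^c\log p)}\bigr).
$$
*In particular, there is no lower bound of the form $\exp\{-(p/\omega)^C\}$, even for $\omega=\omega_0$.*

*Proof.* The solution map $\upsilon$ from Theorem 4.1 is $1$-Lipschitz with values in $\ell_2^p\subset\ell_2$. Projecting an affine approximation of it onto $\ell_2^p$ gives $(\mathcal L_\omega)$. ∎

The second consequence concerns the second-order smoothness condition of Spokoiny (2025). At a point $\upsilon$, put $\mathbb F=\nabla^2f(\upsilon)$. For a metric tensor $D$ with $D^2\preceq\varkappa^2\mathbb F$ and a radius $\mathtt r$, that condition asks for a small value of $\varkappa^2\omega'$, where
$$
\omega'=\sup_{0<\|Dv\|\le\mathtt r}\frac{|\langle\nabla f(\upsilon+v)-\nabla f(\upsilon)-\mathbb Fv,\,v\rangle|}{\|Dv\|^2}.
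$$

**Corollary 4.7.** *Let $f$ and $N$ be as in Theorem 4.1. Then $\varkappa^2\omega'>\omega$ at every point $\upsilon$, for every such $D$ and $\varkappa$, and for every $\mathtt r\ge2\varkappa e^{-N}$.*

*Proof.* The point $\upsilon$ minimizes $f+\langle A_0,\cdot\rangle$ for $A_0=-\nabla f(\upsilon)$. Suppose that $\varkappa^2\omega'\le\omega\le1/2$. Theorem 3.3 of Spokoiny (2025) then gives
$$
\Bigl|\mathcal V(A_0+A)-\mathcal V(A_0)-\langle\upsilon,A\rangle+\tfrac12\|\mathbb F^{-1/2}A\|^2\Bigr|\le\varkappa^2\omega'\|\mathbb F^{-1/2}A\|^2
$$
whenever $\|\mathbb F^{-1/2}A\|\le\mathtt r/(2\varkappa)$. Since $\mathbb F\succeq I$, this yields $(\mathcal V_\omega)$ on a ball of radius $e^{-N}$, contrary to Theorem 4.1. ∎

## Appendix A. Technical assertions

The first lemma constructs the profile of a bump. The second arranges long ellipsoids so that they are disjoint while their central parts come close to every point of a given set.

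**Lemma A.1.** *For $k\ge3$ and $R\ge10$, define*
$$
G(q)=\int_1^{R^2}G_0(q/\mu)\,k\mu^{-k-1}\,d\mu,\qquad G_0(q)=\tfrac18(1-q)_+^4,\qquad q\ge0 .
$$
*Then $G\in C^3$, $0\le G\le1/8$, and $G$ vanishes on $[R^2,\infty)$. Also, $G\ge0.039$ on $[0,1/4]$ and $G\le0.001$ on $[6,\infty)$. The bump (4.3) satisfies (4.4) and (4.5), and its third derivative in a direction $v$ is at most $42\,a\|v\|_B^3/\ell$ in absolute value.*

*Proof.* The bounds on $G$ follow from $G(q)\ge(1-R^{-2k})G_0(q)$ and from $G(q)\le q^{-k}/8$ for $q\ge1$.

The third derivative of $y\mapsto G_0(\|y\|^2)$ in a direction $v$ equals
$$8G_0'''\,\langle y,v\rangle^3+12G_0''\,\langle y,v\rangle\|v\|^2.$$
Its modulus is at most $42\|v\|^3$. Dilation by $\sqrt\mu\ge1$ and averaging preserve this bound.

Differentiating (4.3) twice gives (4.4) with $g=-2G'(q)$ and $h=4qG''(q)$, where $q=\|x-x_0\|_B^2/\ell^2$. Put $g_0(q)=(1-q)_+^3$ and $h_0(q)=6q(1-q)_+^2$. Then
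$$
g=\int_1^{R^2}g_0(q/\mu)\,k\mu^{-k-2}\,d\mu,\qquad h=\int_1^{R^2}h_0(q/\mu)\,k\mu^{-k-2}\,d\mu .
$$
We have $g_0,h_0\in[0,1]$ and $h_0^2\le6g_0$. Hence $g,h\in[0,1]$, and $h^2\le6g$ by the Cauchy–Schwarz inequality.

Finally, $h_0(q/\mu)=2\mu\,\partial_\mu\{g_0(q/\mu)\}$. Integration by parts gives
$$
h=2k\Bigl[g_0(q/\mu)\,\mu^{-k-1}\Bigr]_{\mu=1}^{\mu=R^2}+2(k+1)g\le\varepsilon+2(k+1)g .\qquad∎
$$

**Lemma A.2.** *Let $R\ge60$, $K=R^{25}$, $\ell>0$, and $\Omega\subseteq\mathbb R^n$. Let symmetric matrices $B(x)$, $x\in\mathbb R^n$, satisfy*

- *$b_0I\preceq B(x)\preceq I$ for some $b_0>0$;*
- *$\frac12B(x)\preceq B(y)\preceq2B(x)$ whenever $\|y-x\|_{B(x)}\le2K\ell$;*
- *for $x\in\Omega$, at least $n/10$ eigenvalues of $B(x)$ are at least $1/4$.*

*Then there are points $x_j\in\Omega$ and $c_j$ with $\|c_j-x_j\|\le K\ell$ such that the ellipsoids*
$$E_j=\{y\colon\|y-c_j\|_{B(x_j)}\le R\ell\}$$
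*are pairwise disjoint and form a locally finite family. Moreover, for every $x\in\Omega$, there are $j$ and $y$ with*
$$\|y-x\|\le2K\ell,\qquad\|y-c_j\|_{B(x_j)}\le\ell/2.$$

*Proof.* By scaling, let $\ell=1$. Define $T(x)=\{\frac14B(x)^{-1}+K^2I\}^{-1}$. Then
$$
\|z\|_T\le\min\{2\|z\|_B,\ \|z\|/K\}.\tag{A.1}
$$
Every $z$ splits as $z'+z''$, with $z'=\frac14B^{-1}Tz$ and $z''=K^2Tz$, and
$$
4\|z'\|_B^2+\|z''\|^2/K^2=\|z\|_T^2 .\tag{A.2}
$$
In particular, $\|z\|_B\le2K\|z\|_T$. If $B(x)$ and $B(y)$ are comparable within some factor, then $T(x)$ and $T(y)$ are comparable within the same factor.

**The points $x_j$.** Take a maximal family in $\Omega$ with $\|x_i-x_j\|_{T(x_j)}>1/2$ for all $i\ne j$. By (A.1), it is $K/2$-separated in the Euclidean norm. Hence it is countable. Since $B\succeq b_0I$, the ellipsoids will form a locally finite family.

Let $x\in\Omega$. By maximality, there is $j$ with $\|x-x_j\|_{T(x_j)}\le1/2$ or $\|x-x_j\|_{T(x)}\le1/2$. In the second case, $\|x-x_j\|_{B(x)}\le K$, so $T(x_j)\preceq2T(x)$. In both cases, $\|x-x_j\|_{T(x_j)}\le1$.

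Split $x-x_j=z'+z''$ as in (A.2). For any choice of $c_j$ with $\|c_j-x_j\|\le K$, the point $y=c_j+z'$ has the required properties.

**The centers.** We choose them one after another. Let $m=\lceil n/10\rceil$, and let $S_j$ be an $m$-dimensional subspace on which $\|z\|_{B(x_j)}\ge\|z\|/2$. The candidates for $c_j$ are the points of the disc $\{x_j+z\colon z\in S_j,\ \|z\|\le K\}$. An index $i<j$ *excludes* a candidate $c$ if the ellipsoid with center $c$ and shape $B(x_j)$ meets $E_i$.

Suppose that this happens. Comparing $B(x_i)$ and $B(x_j)$ with the value of $B$ at a common point shows that they are comparable within a factor $4$. Therefore
$$
\|c-c_i\|_{B(x_j)}\le3R,\qquad\|x_i-x_j\|_{T(x_j)}\le6R+2 ,
$$
where the second bound uses (A.1).

The points $x_i$ that exclude some candidate are $1/4$-separated in the $T(x_j)$-norm. By the second bound and a volume comparison, there are at most $(60R)^n$ of them. By the first bound, each excludes a set of Euclidean diameter at most $12R$. The excluded fraction of the disc is thus at most
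$$(60R)^n(12R/K)^m<1,$$
and a free candidate exists. ∎

## Conclusion

A well-conditioned convex problem in $\mathbb R^p$ need not admit a uniform second-order expansion at any tilt until the perturbation is doubly exponentially small. Uniform non-asymptotic bounds therefore require a quantitative hypothesis beyond bounded curvature, such as self-concordance; genericity cannot replace it. For Gaussian perturbations, the expansion holds in mean square at most scales in every dimension, so passing through a uniform bound can be very costly. Whether the factor $\log p$ in (1.2) is needed for a fixed accuracy remains open.
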